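# Sharp regularity thresholds for concentration of the Bernoulli convolution chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kloeckner proved Gaussian concentration for observables of bounded variation along the Markov chain of a Bernoulli convolution, and asked how much regularity is required. We show that the answer depends on the arithmetic of the parameter $\lambda$. We find the necessary and sufficient condition on the modulus of continuity in three cases: $1/\lambda$ a Pisot number; $\lambda\in(\frac12,1)$ rational (where sufficiency uses a recent preprint of Cheng, Fang, Ma and Zhang); and almost every $\lambda\in(\frac12,1)$. The three conditions are different. The last one rests on a Diophantine estimate: for almost every $\lambda$, a progression $t\lambda^k$ stays near the integers for only $O(\log t/\log\log t)$ steps.

For every $\lambda$, we also show that all bounded observables of finite $\Phi$-variation, with $\Phi(u)=\exp(-u^{-p})$, concentrate if and only if $p<2$.

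---

We work with the last example of [K2]. Fix $\lambda\in(0,1)$ and put $\theta=1/\lambda$ and $I=[\frac{-\lambda}{1-\lambda},\frac{\lambda}{1-\lambda}]$. Consider on $I$ the Markov chain
$$X_k=\lambda X_{k-1}+\lambda\epsilon_k,$$
where the $\epsilon_k$ are independent fair signs. Its stationary law $\beta$ is the Bernoulli convolution, and its averaging operator is denoted by $\mathrm L_0$. For a bounded Borel function $\varphi:I\to\mathbb R$, set $S_n\varphi=\sum_{k=1}^n(\varphi(X_k)-\beta(\varphi))$.

We say that $\varphi$ *concentrates* if there are $C,c>0$ such that
$$\mathbb P_\mu\big[|S_n\varphi|\ge na\big]\le Ce^{-cna^2}$$
for all $n\ge1$, all $a>0$ and all initial laws $\mu$ on $I$. By the bounds of [K1, K2], functions of bounded variation concentrate. Our purpose is to find how far this hypothesis can be weakened.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Let $C^\omega$ be the Banach space of functions on $I$ with finite norm
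$$\|\varphi\|_\omega=\|\varphi\|_\infty+\sup_{x\ne y}\frac{|\varphi(x)-\varphi(y)|}{\omega(|x-y|)}.$$
We call $\omega$ *admissible* for $\lambda$ if every $\varphi\in C^\omega$ concentrates. Three conditions will appear, each weaker than the one before:
$$\int_0\frac{\omega(r)}{r\sqrt{\log(1/r)}}\,dr<\infty,\tag{C1}$$
$$\int_0\frac{\omega(r)^2}{r}\,dr<\infty,\tag{C2}$$
$$\int_0\frac{\omega(r)^2}{r\log\log(1/r)}\,dr<\infty\quad\text{and}\quad\omega(r)=O\big((\log\tfrac1r)^{-1/2}\big)\ \text{ as }r\to0.\tag{C3}$$

**Theorem A.** *For every $\lambda\in(0,1)$, (C1) is sufficient and (C3) is necessary for admissibility. If $\lambda$ is algebraic, (C2) is necessary. Moreover:*

1. *if $1/\lambda$ is a Pisot number, the admissible moduli are exactly those satisfying (C1);*
2. *if $\lambda\in(\frac12,1)$ is rational, they are exactly those satisfying (C2);*
3. *for Lebesgue-almost every $\lambda\in(\frac12,1)$, they are exactly those satisfying (C3).*

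Sufficiency in item 2 uses a theorem from the preprint [CFMZ]. Nothing else in this note depends on that preprint.

For example, let $\omega(r)=(\log\frac1r)^{-1/2}(\log\log\frac1r)^{-\gamma}$ near $0$. Admissibility means $\gamma>1$ for $\lambda=\frac{\sqrt5-1}2$, $\gamma>\frac12$ for $\lambda=\frac23$, and $\gamma>0$ for a typical $\lambda>\frac12$. With $\gamma=0$ it fails for every $\lambda$.

The sufficiency of (C1) is not new. It follows from the exponential inequality of Peligrad, Utev and Wu [PUW], whose hypothesis is a uniform version of the Maxwell–Woodroofe condition [MW]; see [DMPU, §3.2] for contracting chains. We know of no weaker sufficient condition on $\omega$ in the literature. Theorem A shows that (C1) is optimal at Pisot parameters, and replaces it by the optimal condition at rational and at typical parameters in $(\frac12,1)$.

For observables which may be discontinuous, put $\Phi_p(u)=\exp(-u^{-p})$, $\Phi_p(0)=0$, and
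$$\operatorname{var}_p(\varphi)=\sup_{x_0<\dots<x_k\in I}\ \sum_{j=1}^k\Phi_p\big(|\varphi(x_j)-\varphi(x_{j-1})|\big).$$

**Theorem B.** *Let $\lambda\in(0,1)$. If $0<p<2$, every bounded Borel $\varphi$ with $\operatorname{var}_p(\varphi)<\infty$ concentrates. If $p\ge2$, there is a continuous $\varphi$ with $\operatorname{var}_p(\varphi)<\infty$ and $\sup_n n^{-1}\mathbb E_\beta(S_n\varphi)^2=\infty$; it does not concentrate.*

The double logarithm in (C3) comes from the next result, where $\langle x\rangle$ is the distance from $x$ to $\mathbb Z$.

**Theorem C.** *For almost every $\lambda\in(0,1)$ and all sufficiently large real $t$,*
$$\sum_{1\le k\le 13\log t/\log\log t}\langle t\lambda^k\rangle^2\ \ge\ (\log t)^{1/3}.$$

The argument of Erdős and Kahane [E2, Ka] treats the whole range $k\le\log t/\log\theta$. The shorter range in Theorem C has optimal order. Indeed, for any $\lambda$ and $n$, Dirichlet's theorem gives $t\in[n,n^{n+1}]$ with $\langle t\lambda^k\rangle\le1/n$ for all $k\le n$. Hence $13$ cannot be replaced by a constant smaller than $1$.

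Theorem A leaves the exact threshold open at other parameters, such as reciprocals of Salem numbers or the value $e/4$ pictured in [K2]. Unlike [K2], we do not compute the constants in the concentration bounds.

Below, $c$ and $C$ are positive constants that may depend on $\lambda$ and on other fixed data. We write $\mathbf e(x)=e^{2\pi ix}$ and $w_m=\omega(e^{-2^m})$ for $m\ge1$. By monotonicity, the three integrals above converge together with
$$\sum_m2^{m/2}w_m,\qquad\sum_m2^mw_m^2,\qquad\sum_m\frac{2^m}{m}w_m^2,$$
respectively. The second half of (C3) says that $2^mw_m^2$ is bounded.

## 1. Preliminary lemmas

Let $Y=\sum_{i\ge1}\lambda^i\eta_i$, where the $\eta_i$ are independent fair signs, so that $Y$ has law $\beta$. Indexing the $\epsilon_k$ by $\mathbb Z$, we obtain the stationary chain $Y_k=\sum_{i\ge1}\lambda^i\epsilon_{k+1-i}$. Whatever $X_0$ is, $|X_k-Y_k|\le\lambda^k|I|$. Likewise
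$$\operatorname{osc}(\mathrm L_0^kg)\le\lambda^k|I|\operatorname{Lip}(g).\tag{1}$$

**Lemma 1.1.** *There is $\kappa>0$ such that $\beta(J)\le C|J|^\kappa$ for all intervals $J$, and $\mathbb P[\langle tY-z\rangle\le\delta]\le C\delta^\kappa$ for all $|t|\ge1$, $z\in\mathbb R$ and $\delta>0$.*

*Proof.* Choose an integer $r$ with $\lambda^r<1/3$ and condition on the $\eta_i$ with $r\nmid i$. The conditional law of $Y$ is the natural measure on a Cantor set of ratio $\lambda^r$, which gives the first bound.

For the second, assume $\delta\le1$, choose $j\ge0$ with $|t|\lambda^j\in(\lambda,1]$, and condition on $\eta_1,\dots,\eta_j$. The event confines a copy of $Y$ to $O(1)$ intervals of length at most $2\delta/\lambda$. ∎

The next lemma reduces concentration to a moment bound. Its proof is the classical argument of Ottaviani and John–Nirenberg.

**Lemma 1.2.** *If $\varphi$ concentrates, then $\sup_{n,x}n^{-1}\mathbb E_x(S_n\varphi)^2<\infty$. Conversely, suppose that $\|\varphi-\beta(\varphi)\|_\infty\le K$ and $\mathbb E_x|S_n\varphi|\le K\sqrt n$ for all $n$ and all $x\in I$. Then, for all $n$, $a$ and $\mu$,*
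$$\mathbb P_\mu\big[|S_n\varphi|\ge na\big]\le9\exp\Big(-\frac{na^2}{1100K^2}\Big).$$

*Proof.* The first claim follows by integrating the tail bound. For the second, fix an integer $M\ge1$, put $B=K\sqrt M$, and let $\tau$ be the first $k$ with $|S_k\varphi|>10B$. We have $\mathbb P_x[|S_k\varphi|>5B]\le\frac15$ for all $x$ and $k\le M$. The Markov property at $\tau$ therefore gives $\frac45\mathbb P_x[\tau\le M]\le\frac15$. Since $|S_\tau\varphi|\le11B$, induction on $r$ yields
$$\mathbb P_x\Big[\max_{k\le M}|S_k\varphi|>11rB\Big]\le4^{-r}.$$
Hence $\mathbb E_x\exp(|S_k\varphi|/(11B))\le\sum_{r\ge0}e^{r+1}4^{-r}<9$ for $k\le M$. Cutting time into blocks of length $M$, we get
$$\mathbb P_\mu\big[|S_n\varphi|\ge na\big]\le9\exp\Big(\frac{2.2\,n}{M}-\frac{na}{11K\sqrt M}\Big).$$
We may assume $a\le K$. Taking $M$ with $50K/a\le\sqrt M\le51K/a$ finishes the proof. ∎

Variances will be computed in the Walsh basis. Let $\mathcal A$ be the family of finite sets of positive integers with minimum $1$. For bounded $g$, expand
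$$g(Y)=\beta(g)+\sum_{A\in\mathcal A}\sum_{r\ge0}g_{A,r}\,\eta_{A+r},\qquad\eta_B=\prod_{i\in B}\eta_i.$$
Define a norm on arrays by
$$\mathcal N(a)^2=\sum_{A\in\mathcal A}\Big(\sum_{r\ge0}|a_{A,r}|\Big)^2,$$
and write $\mathcal N(g)$ for the norm of $(g_{A,r})$.

**Lemma 1.3.** *We have $\mathbb E_\beta(S_ng)^2\le n\,\mathcal N(g)^2$. If $\mathcal N(g)<\infty$, then*
$$\sigma^2(g):=\lim_n\frac1n\mathbb E_\beta(S_ng)^2=\sum_A\Big(\sum_rg_{A,r}\Big)^2.$$
*For $k\ge1$, the part of the array with $r\ge k$ has norm at most*
$$\mathcal R_k(g):=\sum_{i\ge0}\Big(2^ik\operatorname{Var}_\beta(\mathrm L_0^{2^ik}g)\Big)^{1/2}.$$

*Proof.* The monomials $\prod_{i\in A}\epsilon_{s+1-i}$, for $(A,s)\in\mathcal A\times\mathbb Z$, are orthonormal. In the stationary sum $S_ng$, the coefficient of such a monomial is $\sum_{k=1}^ng_{A,k-s}$, where $g_{A,r}=0$ for $r<0$. Young's inequality gives the first bound, and dominated convergence gives the limit.

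Conditioning on $(\eta_i)_{i>k}$ shows that $\sum_A\sum_{r\ge k}g_{A,r}^2=\operatorname{Var}_\beta(\mathrm L_0^kg)$. The last claim follows by Cauchy–Schwarz on each range $2^ik\le r<2^{i+1}k$. ∎

By (1), a Lipschitz function $g$ has $\mathcal N(g)<\infty$ and $\sigma^2(g)=\sum_{j\in\mathbb Z}\operatorname{Cov}(g(Y_0),g(Y_j))$.

## 2. Observables with long memory

### 2.1 Two constructions

We first build a bounded observable that stays correlated for $N$ steps. The difficulty is to prevent later correlations from cancelling the early ones. Random signs take care of this.

**Proposition 2.1.** *For all large $N$ there is $f:I\to[-1,1]$ with $\sigma^2(f)\ge cN$ and $\operatorname{Lip}(f)\le e^{CN\log N}$. If $\lambda$ is algebraic, one can achieve $\operatorname{Lip}(f)\le e^{CN}$.*

*Proof.* Put $q=N^{\lceil6/\kappa\rceil}$, $\delta=q^{-2}$ and $t_0=\theta^{2N}/(1-\lambda)$. We need $t\ge t_0$ such that
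$$\langle t\lambda^k\rangle\le\delta/N\qquad(1\le k\le2N).\tag{2}$$
Dirichlet's theorem provides $t=ut_0$ with an integer $1\le u\le(N/\delta)^{2N}$.

Suppose that $\lambda$ is algebraic, with minimal polynomial of degree $d$ and leading coefficient $a$. For $k\le2N$ we have $a^{2N}\lambda^k=\sum_{0\le i<d}n_{k,i}\lambda^i$ with integers $|n_{k,i}|\le C^N$. Dirichlet's theorem in dimension $d$ gives $1\le u\le e^{O(N)}$ such that $\langle ut_0\lambda^i\rangle\le\delta/(dNC^N)$ for $0\le i<d$. Then $t=ut_0a^{2N}\le e^{O(N)}$ satisfies (2).

Cut $\mathbb R/\mathbb Z$ into $q$ arcs at the multiples of $1/q$. Let $\chi_i:\mathbb R/\mathbb Z\to[0,1]$ be $\delta^{-1}$-Lipschitz, vanish outside the $i$th arc, and equal $1$ on that arc at distance at least $\delta$ from its endpoints. Put $Z_k(x)=t\lambda^kx\bmod1$. For $s\in\{\pm1\}^q$, define
$$a_i(x)=N^{-1/2}\max_{1\le k\le N}\chi_i(Z_k(x)),\qquad f_s(x)=\sin\Big(\sum_{i=1}^qs_ia_i(x)\Big).$$
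Then $\operatorname{Lip}(f_s)\le qt/\delta$, as required. Averaging over $s$ gives
$$\Gamma(x,y):=\mathbb E_s[f_s(x)f_s(y)]=\tfrac12\prod_i\cos\big(a_i(x)-a_i(y)\big)-\tfrac12\prod_i\cos\big(a_i(x)+a_i(y)\big).$$
Since $0\le a_i\le N^{-1/2}$, we have $0\le\Gamma\le\frac12$ everywhere. Also $\Gamma(x,y)=0$ unless some $Z_k(x)$ and $Z_{k'}(y)$, with $k,k'\le N$, share an arc. If $Y'$ is an independent copy of $Y$, Lemma 1.1 thus gives
$$\mathbb E\,\Gamma(Y,Y')\le CN^2q^{-\kappa}\le CN^{-4}.$$

Now apply Lemma 1.1 to the frequencies $t(\lambda^k-\lambda^{k'})$ and $qt\lambda^k$. With probability at least $\frac12$, the points $Z_1(Y_0),\dots,Z_N(Y_0)$ lie in distinct arcs, at distance at least $2\delta$ from the endpoints. Assume this, and let $0\le j\le N/2$.

By (2), $Z_k(Y_j)$ is within $\delta$ of $Z_{k+j}(Y_0)$ for $k\le N$. So at least $N/2$ indices $i$ have $a_i(Y_0)=a_i(Y_j)=N^{-1/2}$, and at most $2N$ have either value nonzero. In $\Gamma(Y_0,Y_j)$, the first product is therefore at least $\cos(N^{-1/2})^{2N}\ge\frac13$. The ratio of the second product to the first is at most $\cos(2N^{-1/2})^{N/2}\le e^{-1}$. Hence $\Gamma(Y_0,Y_j)\ge\frac1{10}$.

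By (1), the covariances at lags $|j|>N^2$ sum to $o(1)$. Using $\Gamma\ge0$ for $N/2<|j|\le N^2$, we obtain
$$\mathbb E_s\,\sigma^2(f_s)=\sum_{|j|\le N^2}\big(\mathbb E\,\Gamma(Y_0,Y_j)-\mathbb E\,\Gamma(Y,Y')\big)+o(1)\ge cN.$$
Some $f_s$ therefore has the desired variance. ∎

At a Pisot parameter, the contributions of different scales can be made to point in one common direction. We use the characters from Erdős's proof of singularity [E1].

**Proposition 2.2.** *If $\theta$ is a Pisot number, there is $A\in\mathcal A$ with the following property. For all large $N$ there is $f:I\to[-1,1]$ with $\operatorname{Lip}(f)\le e^{CN}$ and $\sum_rf_{A,r}\ge c\sqrt N$.*

*Proof.* We have $\sum_{j\in\mathbb Z}\langle\lambda^j\rangle<\infty$. With signs indexed by $\mathbb Z$, the product
$$V=\prod_{j\in\mathbb Z}\mathbf e(\lambda^j\eta_j)=\prod_{j\in\mathbb Z}\big(\cos2\pi\lambda^j+i\eta_j\sin2\pi\lambda^j\big)=\sum_Bv_B\eta_B$$
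therefore converges in the $\ell^1$ norm of Walsh coefficients. Evaluating at $\eta\equiv1$ gives $|\sum_Bv_B|=1$, whereas $|v_\varnothing|=\prod_j|\cos2\pi\lambda^j|<1$. So there is $A\in\mathcal A$ with $\gamma:=\sum_{r\in\mathbb Z}v_{A+r}\ne0$.

Let $F$ be the function $x\mapsto\operatorname{Re}\big(\bar\gamma\sum_{k=1}^N\mathbf e(\theta^kx)\big)$ minus its $\beta$-mean, and let $Z=\sum_{0\le r<2N}\eta_{A+r}$. Up to a shift of the indices by $k$, the variable $\mathbf e(\theta^kY)$ is the product $V$ restricted to $j>-k$. Thus $\mathbb E[\mathbf e(\theta^kY)Z]\to\gamma$ as $k\to\infty$, uniformly in $N\ge k$. It follows that
$$\mathbb E[F(Y)Z]=(|\gamma|^2+o(1))N,\qquad\text{while}\quad\mathbb EZ^2=2N.$$

Flipping $\eta_i$ changes $F(Y)$ by at most $d_i=C\sum_{k=1}^N\langle\lambda^{i-k}\rangle$. We have $\sup_i d_i\le C$ and $\sum_id_i\le CN$, so the bounded differences inequality gives $\mathbb EF(Y)^4\le CN^2$.

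Let $\tilde F$ be $F$ truncated at $\pm H\sqrt N$. Then $\|F-\tilde F\|_{L^2(\beta)}^2\le CN/H^2$. For a large constant $H$, Cauchy–Schwarz gives $\mathbb E[\tilde F(Y)Z]\ge|\gamma|^2N/2$. The function $f=\tilde F/(H\sqrt N)$ has $\operatorname{Lip}(f)\le C\theta^N$ and $\sum_{r<2N}f_{A,r}\ge c\sqrt N$. By (1), $|f_{A,r}|\le C\lambda^{r-N}$, so the terms with $r\ge2N$ sum to $o(1)$. ∎

### 2.2 The necessary conditions in Theorem A

Let $\omega$ be admissible. By Lemma 1.2 and the uniform boundedness principle,
$$\mathbb E_x(S_n\varphi)^2\le Cn\|\varphi\|_\omega^2\qquad\text{for all }x,\ n\text{ and }\varphi\in C^\omega.\tag{3}$$
In particular,
$$\sigma(\varphi)\le C\|\varphi\|_\omega\qquad\text{for all Lipschitz }\varphi.\tag{4}$$

*The pointwise bound in (C3).* Let $E$ be the set of the at most $2^{n+1}$ points reachable from $0$ within $n$ steps. Put $r=e^{-bn}$ and $f=(1-\operatorname{dist}(\cdot,E)/r)_+$. For a large constant $b$, Lemma 1.1 gives $\beta(f)\le\frac12$. Thus $S_nf\ge n/2$ when $X_0=0$. By concavity, $\|\omega(r)f\|_\omega\le C$. Now (3) gives $\omega(e^{-bn})\le Cn^{-1/2}$, which is the required bound.

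*The integral conditions.* Here only (4) is used. Put $c_m=w_m-w_{m+1}$, and suppose that the functions $f_m:I\to[-1,1]$ satisfy $\operatorname{Lip}(f_m)\le2^{-m}e^{2^m}$. We claim that the finite sums $\sum\pm c_mf_m$ are bounded in $C^\omega$.

Their uniform norm is at most $w_1$. For an increment over a distance $r$, the terms with $e^{-2^m}\le r$ contribute at most $2\omega(r)$ in total. Each other term contributes at most $2^{-m}w_me^{2^m}r\le2^{-m}\omega(r)$, by concavity. This proves the claim.

Let $\ell_m=2^m/m$ in general, and $\ell_m=2^m$ when $\lambda$ is algebraic. For large $m$, Proposition 2.1 with $N=\lfloor c\ell_m\rfloor$ supplies such functions $f_m$, with $\sigma^2(f_m)\ge c\ell_m$. Since $\sigma^2$ is a quadratic form, averaging the square of (4) over the signs gives
$$\sum_m\ell_mc_m^2<\infty.$$
In the Pisot case, use Proposition 2.2 with all signs positive. Since $\sigma(\varphi)\ge|\sum_r\varphi_{A,r}|$, we obtain $\sum_m\sqrt{\ell_m}\,c_m<\infty$.

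Finally, $w_m=\sum_{i\ge0}c_{m+i}$, so
$$\sqrt{\ell_m}\,w_m\le\sum_{i\ge0}\sqrt{(1+i)2^{-i}}\ \sqrt{\ell_{m+i}}\,c_{m+i}.$$
By Young's inequality we may replace $c_m$ by $w_m$ in both series. This proves (C3) for every $\lambda$, (C2) for algebraic $\lambda$, and (C1) in the Pisot case. ∎

## 3. Sufficient conditions

To go beyond (C1), we use two properties of $\lambda$.

**Assumption 1.** For some $b\in(0,1)$, the law $\beta^b$ of $\sum_i\lambda^i\eta_i$, taken with independent signs of mean $b$, has a density in $L^2(\mathbb R)$.

**Assumption 2.** There are $c>0$ and integers $K,N_0\ge1$ such that $\sum_{N\le k\le KN}\langle u\theta^k\rangle^2\ge c$ for all $N\ge N_0$ and $u\in[1,\theta]$.

### 3.1 The Walsh spectrum of high frequencies

Under these assumptions, a rapidly oscillating function of $Y$ has little Walsh weight on sets of small diameter. This is a relative of the “scrambled” subsets of the hypercube in [K2].

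Put $s_i(t)=\sin^2(2\pi t\lambda^i)$, so that $s_i(t)\ge4\langle2t\lambda^i\rangle^2$. For a set $J$ of positive integers, let $\mathcal F_J$ be the $\sigma$-field generated by $(\eta_i)_{i\in J}$. In the next two lemmas $g$ is a real Schwartz function, and $\|\cdot\|_2$ refers to Lebesgue measure.

**Lemma 3.1.** *Under Assumption 1, for every $J$,*
$$\Big(\mathbb E\big|\mathbb E[g(Y)\mid\mathcal F_J]\big|\Big)^2\le\|\beta^b\|_2^2\int|\hat g(t)|^2\exp\Big(-b^2\sum_{i\notin J}s_i(t)\Big)\,dt.$$

*Proof.* Let $h$ be real and $\mathcal F_J$-measurable with $|h|\le1$. Put $H(t)=\mathbb E[h\,\mathbf e(t\sum_{i\in J}\lambda^i\eta_i)]$. Then
$$\mathbb E[h\,g(Y)]=\int\hat g(t)H(t)\prod_{i\notin J}\cos(2\pi t\lambda^i)\,dt.$$
For $s\in[0,1]$ we have $1-s\le(1-(1-b^2)s)\,e^{-b^2s}$. By Cauchy–Schwarz, it suffices to show that
$$\int|H(t)|^2\prod_{i\notin J}\big(1-(1-b^2)s_i(t)\big)\,dt\le\|\beta^b\|_2^2.$$
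Let $\nu$ be the law of $\sum_i\lambda^i\eta_i$ when the signs are fair on $J$ and have mean $b$ elsewhere. Since $|\hat\nu|\le|\widehat{\beta^b}|$, it has an $L^2$ density with $\|\nu\|_2\le\|\beta^b\|_2$. The integrand above is $|\hat\nu_h|^2$, where $\nu_h$ is the signed measure obtained by weighting the same construction by $h$. As $|\nu_h|\le\nu$, Plancherel's theorem concludes the proof. ∎

The device of separating a decaying factor from a square-integrable one goes back at least to Shmerkin [Sh]. A version that changes the bias appears in [CFMZ].

**Lemma 3.2.** *Suppose Assumptions 1 and 2 hold, $\|g\|_\infty\le1$, $\|g\|_2\le1$, and $\hat g(t)=0$ for $|t|<e^L$. Then for every integer $1\le l\le L$,*
$$\sum_{A\in\mathcal A,\ \max A\le l}\ \sum_{r\ge0}g_{A,r}^2\le C(l/L)^c.$$

*Proof.* Cut the positive integers into blocks of length $l$. Let $J$ contain each block independently with probability $\frac12$. Every set $A+r$ in the sum meets at most two blocks, so it lies in $J$ with probability at least $\frac14$. The sum is therefore at most
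$$4\,\mathbb E_J\,\mathbb E\big|\mathbb E[g(Y)\mid\mathcal F_J]\big|^2\le4\,\mathbb E_J\,\mathbb E\big|\mathbb E[g(Y)\mid\mathcal F_J]\big|.$$
For a block $B$, put $s_B=\sum_{i\in B}s_i$. By Lemma 3.1 and Jensen's inequality, the square of the right-hand side is at most
$$C\sup_{|t|\ge e^L}\prod_B\frac{1+e^{-b^2s_B(t)}}2\le C\sup_{|t|\ge e^L}\exp\Big(-c\sum_B\min(1,s_B(t))\Big).$$

Write $2|t|=u\theta^M$ with $u\in[1,\theta)$ and $M$ an integer. Then $M\ge cL-1$, and $s_{M-k}(t)\ge4\langle u\theta^k\rangle^2$ for $k<M$. Consider the windows $\{M-k:N_j\le k\le KN_j\}$, where $N_j=N_0l(2K)^j$ and $j\ge0$. At least $c\log(L/l)-C$ of them consist of positive integers, and no block meets two of them. By Assumption 2, the blocks meeting any one of these windows contribute at least a positive constant to $\sum_B\min(1,s_B(t))$. The lemma follows. ∎

### 3.2 Concentration

**Proposition 3.3.** *The modulus $\omega$ is admissible in each of the following cases:*

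1. *it satisfies (C1);*
2. *it satisfies (C2), and $\lambda$ satisfies Assumptions 1 and 2;*
3. *it satisfies (C3), and $\lambda$ satisfies Assumption 1 and the conclusion of Theorem C.*

*Proof.* Let $\|\varphi\|_\omega\le1$. In all cases (C3) holds, so
$$\sum_{k\le n}|\varphi(X_k)-\varphi(Y_k)|\le\sum_{k\le n}\omega(\lambda^k|I|)\le C\sqrt n.$$
By Lemmas 1.2 and 1.3, it suffices to prove $\mathcal N(\varphi)<\infty$. Note that Assumption 2 also holds in case 3, with $K=2$: apply Theorem C to $t=u\theta^{2N}$.

Extend $\varphi$ to a compactly supported function on $\mathbb R$ with modulus $C\omega$. Let $\psi$ be a real Schwartz function with $\hat\psi=1$ on $[-1,1]$ and $\hat\psi=0$ outside $[-2,2]$. Put $\psi_m(x)=e^{2^m}\psi(e^{2^m}x)$ and $\varphi_m=\varphi*(\psi_{m+1}-\psi_m)$. For any $m_0$, the function $\varphi$ is a Lipschitz function plus the uniformly convergent sum $\sum_{m\ge m_0}\varphi_m$. So only large $m$ matter.

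The function $\hat\varphi_m$ is supported where $e^{2^m}\le|t|\le2e^{2^{m+1}}$. The inequality $\omega(sr)\le(1+s)\omega(r)$ and Bernstein's inequality give
$$\|\varphi_m\|_\infty+\|\varphi_m\|_2\le Cw_m,\qquad\operatorname{Lip}(\varphi_m)\le Cw_me^{2^{m+1}}.$$

Fix an integer $C_1$ with $\lambda^{C_1}\le e^{-3}$. Put $\ell_m=C_12^m$ in cases 1 and 2, and $\ell_m=\lceil40\cdot2^m/m\rceil$ in case 3. Split the array of $\varphi_m$ into its head $h^m$, where $r<\ell_m$, and its tail.

*Tails.* By (1), the terms of $\mathcal R_{\ell_m}(\varphi_m)$ with $2^i\ell_m\ge C_12^m$ sum to at most $C2^{m/2}e^{-2^m}$. There are other terms only in case 3. In that case Theorem C, applied to $2|t|$, gives $\sum_{i\le\ell_m}s_i(t)\ge2^{m/3}$ on the support of $\hat\varphi_m$. Lemma 3.1 with $J=\{i>\ell_m\}$ then gives, for all $k\ge\ell_m$,
$$\operatorname{Var}_\beta(\mathrm L_0^k\varphi_m)\le\operatorname{Var}_\beta(\mathrm L_0^{\ell_m}\varphi_m)\le C\|\mathrm L_0^{\ell_m}\varphi_m\|_{L^1(\beta)}\le C\exp(-c2^{m/3}).$$
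Thus $\sum_m\mathcal R_{\ell_m}(\varphi_m)<\infty$ in every case.

*Heads.* By Cauchy–Schwarz, $\mathcal N(h^m)\le C\sqrt{\ell_m}\,w_m$. This settles case 1. In the other cases, put, for $j\ge0$,
$$E_{m,j}=\sum_{2^{j-1}<\max A\le2^j}\ \sum_{r\ge0}(\varphi_m)_{A,r}^2.$$
We claim that $E_{m,j}\le Cw_m^22^{-c|m-j|}$. For $j\le m$, this is Lemma 3.2. For $j>m$, each set $A+r$ contains an index larger than $2^{j-1}$. Comparing $\varphi_m(Y)$ with its conditional expectation on the first $2^{j-1}$ signs gives
$$E_{m,j}\le Cw_m^2\min\big(1,e^{2^{m+1}}\lambda^{2^{j-1}}\big)^2\le Cw_m^22^{m-j}.$$
This proves the claim. Finally, the inequalities of Minkowski, Cauchy–Schwarz and Young yield
$$\mathcal N\Big(\sum_mh^m\Big)^2\le\sum_j\Big(\sum_m\sqrt{\ell_mE_{m,j}}\Big)^2\le C\sum_m\ell_mw_m^2<\infty.\qquad∎$$

*End of the proof of Theorem A, given Theorem C.* It remains to check the assumptions. Put $v=(1+b)/2$. We use two results on biased Bernoulli convolutions.

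- For $v\in[\frac13,\frac23]$, the measure $\beta^b$ has an $L^2$ density for almost every $\lambda\in(v^2+(1-v)^2,1)$ [PS, Corollary 1.4].
- For rational $\lambda\in(\frac12,1)$, it has an $L^2$ density if and only if $v^2+(1-v)^2<\lambda$ [CFMZ, Theorem B].

Letting $v$ decrease to $\frac12$ along a sequence gives Assumption 1 for almost every $\lambda\in(\frac12,1)$, and for every rational one.

Assumption 2 for rational $\lambda\in(\frac12,1)$ follows from a classical argument of Kershner [Ke]. Write $\theta=p/q$ in lowest terms, so that $q\ge2$. Suppose that $\langle u\theta^k\rangle<1/(p+q)$ for $N\le k\le N'$. The nearest integers $a_k$ then satisfy $qa_{k+1}=pa_k$, so $q^{N'-N}$ divides $a_N$. Since $1\le a_N\le2\theta^{N+1}$, we get $N'\le CN$. ∎

## 4. Geometric progressions near the integers

We now prove Theorem C. If the numbers $t\lambda^k$ are close to integers, then the value $P(\lambda)$ of a random integer polynomial has a large Fourier coefficient at $t$. We show that the Taylor coefficients of $P$ are well spread. A projection theorem then rules out such a Fourier coefficient for most $\lambda$.

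### 4.1 Integer polynomials on small discs

Write $M(\cdot)$ for the Mahler measure. For $K\ge1$ and $\tau\in(0,\frac12)$, let $\mathcal D=\mathcal D(K,\tau)$ be the closed set of $\lambda\in[\tau,1-\tau]$ such that
$$|\lambda-\alpha|\ge(2M(\alpha))^{-K\deg\alpha}\qquad\text{for every algebraic }\alpha.\tag{5}$$

For $H\ge2$ and $d\ge1$, at most $H^{Cd}$ integer polynomials have degree at most $d$ and Mahler measure at most $H$, with $C$ absolute. For large $d$ this is due to Dubickas and Konyagin [DK]. For bounded $d$ it holds because the coefficients are at most $2^dH$.

Grouping the numbers $\alpha$ by their degree $d$ and by $2^{i-1}\le M(\alpha)<2^i$, we see that (5) fails on a set of measure at most $\sum_{i,d\ge1}2d\,2^{(C-K)id}$. This tends to $0$ as $K\to\infty$. So countably many sets $\mathcal D$ cover almost all of $(0,1)$. We fix one of them; in the rest of this section, constants may depend on $K$ and $\tau$ but not on the point of $\mathcal D$.

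**Lemma 4.1.** *There is an integer $j_0\ge3$ such that the following holds for each $j\ge j_0$ and all $L$ large enough in terms of $j$. Let $\rho=e^{-L}$ and $\lambda_0\in\mathcal D$. If $Q\in\mathbb Z[z]$ is nonzero, has degree at most $12jL/\log L$, and has coefficients of modulus at most $L$, then*
$$\max_{|z-\lambda_0|\le\rho}|Q(z)|\ge\rho^{j/2}.$$

*Proof.* We have $M(Q)\le L^2$. Call a root $\alpha$ *near* if $|\alpha-\lambda_0|\le L^{-2}$, and give it the weight
$$y_\alpha=-\log\max(\rho,|\alpha-\lambda_0|)\in[2\log L,L].$$
For a divisor $G$ of $Q$ in $\mathbb Z[z]$, let $u(G)$ be the total weight of its near roots, counted with multiplicity.

The lowest nonzero coefficient of $Q$ is an integer, so $M(Q)\ge\prod_{\alpha\ne0}\max(1,1/|\alpha|)$. Hence $Q$ has $O(\log L)$ roots within $\tau/2$ of $\lambda_0$. By Jensen's formula,
$$\log\max_{|z-\lambda_0|\le\rho}|Q(z)|\ge\sum_\alpha\log\max(\rho,|\alpha-\lambda_0|)\ge-u(Q)-O(\deg Q+\log^2L).$$
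The error is $o(L)$, so it suffices to prove $u(Q)\le jL/4$.

Let $G$ be a squarefree divisor of $Q$, of degree $g\ge1$. We use Mahler's discriminant argument [Ma]. In the Vandermonde matrix of the roots of $G$, replace the rows of the near roots $\alpha_0,\alpha_1,\dots$ by their successive divided differences. This extracts a factor $\alpha-\alpha'$ for each pair of near roots. The entries of the row of order $i$ then have modulus at most $g^i$. Since the discriminant of $G$ is a nonzero integer, Hadamard's inequality gives
$$1\le g^{g/2}M(G)^{g-1}\prod_{\{\alpha,\alpha'\}\text{ near}}\big(g|\alpha-\alpha'|\big).$$
As $2g\le L$, each factor of the product is at most $\exp(-\frac12\min(y_\alpha,y_{\alpha'}))$. Therefore
$$\sum_{\{\alpha,\alpha'\}\text{ near}}\min(y_\alpha,y_{\alpha'})\le5g\log L.$$
If all the weights in $G$ are at most $y$, it follows that $u(G)^2\le y\,u(G)+10yg\log L$. Hence
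$$u(G)\le y+\sqrt{10yg\log L}.\tag{6}$$

Choose $m_0$ with $3K/m_0+\sqrt{30K/m_0}\le1/96$. Let $G$ be an irreducible factor of $Q$ of degree $g\ge1$ and multiplicity at least $m_0$. Then $M(G)\le L^{2/m_0}$. For large $L$, (5) allows us to take $y=3Kg(\log L)/m_0$, and (6) gives $u(G)\le g(\log L)/96$. With their multiplicities, these factors contribute at most $(\deg Q)(\log L)/96\le jL/8$ to $u(Q)$.

Next apply (6), with $y=L$, to the product of the other distinct nonconstant irreducible factors. With their multiplicities, they contribute at most $m_0L(1+\sqrt{120j})$. This is at most $jL/8$ once $j_0$ is large. ∎

### 4.2 Fourier coefficients along a moment curve

Fix $D\ge3$. Let $v(s)=(1,s,s^2/2!,\dots,s^{D-1}/(D-1)!)$ and $V_s=\operatorname{span}(v(s),v'(s))$. For each $s$ in a $\delta$-net of $[-1,1]$, tile $\mathbb R^D$ by boxes of size $\delta\times\delta\times1\times\dots\times1$ whose short sides are parallel to $V_s$.

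We use the following result of Gan, Guo and Wang [GGW, Theorem 2.1, case $m=2$].

> Let $\alpha\in(0,2)$ and $\varepsilon>0$. Let $\mu$ be a finite measure on the unit ball with $\mu(B(x,r))\le C_\mu r^\alpha$ for all $x$ and $r$. Let $\mathbb W$ be a family of the boxes above, such that every point of $\operatorname{supp}\mu$ lies in at least $\delta^{\varepsilon-1}$ of them. Then
> $$|\mathbb W|\ge c(\varepsilon,D,\alpha)\,\mu(\mathbb R^D)\,C_\mu^{-1}\,\delta^{-1-\alpha+C(D)\sqrt\varepsilon}.$$

**Lemma 4.2.** *There is $\zeta=\zeta(D)>0$ such that the following holds for all large $R$. Let $\nu$ be a probability measure on $B(0,\frac12)\subset\mathbb R^D$ with $\nu(B(x,r))\le R^{0.01}r^2$ for all $x$ and all $r\ge1/R$. Then the set*
$$\mathcal B=\big\{s\in[0,1]:|\hat\nu(\xi v(s))|\ge R^{-\zeta}\text{ for some }\xi\in[R,2R]\big\}$$
*has measure at most $R^{-\zeta}$.*

*Proof.* Let $\delta=1/(100R)$, and let $\mu$ be the convolution of $\nu$ with the uniform law on $B(0,\delta)$. Then $\mu(B(x,r))\le C\delta^{-0.01}r^{1.99}$ for all $r>0$. Also $|\hat\mu|\ge|\hat\nu|/2$ on $B(0,4R)$, which contains all the frequencies used below.

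Call a box *heavy* if its $\mu$-mass exceeds $\delta^{1.9}$. There are at most $C\delta^{-2.9}$ heavy boxes. Let $F$ be the set of points lying in at least $\delta^{\varepsilon-1}$ of them. Applying the quoted theorem to the restrictions of $\mu$ to compact subsets of $F$, we get
$$\mu(F)\le C\delta^{0.08-C(D)\sqrt\varepsilon}\le C\delta^\varepsilon$$
for a small fixed $\varepsilon>0$. So the total mass of the heavy boxes of the tiling at $s$ is at most $C\delta^\varepsilon$ on average over the net. Call $s$ *good* if this mass is at most $\delta^{\varepsilon/2}$. All but a proportion $C\delta^{\varepsilon/2}$ of the net points are good. Put $\zeta=\min(\varepsilon/4,0.01)$.

Cut $[0,1]$ into $\lceil R^{0.6}\rceil$ equal intervals. Those containing no good point have total length at most $C\delta^{\varepsilon/2}$. Let $U$ be one of the others, and let $s_0\in U$ be good. Let $\mu_1$ be $\mu$ with the heavy boxes of the tiling at $s_0$ removed. Its projection to $V_{s_0}$ gives mass at most $C\delta^{1.9}$ to each $\delta$-disc. Smoothing this projection at scale $\delta$ and applying Plancherel's theorem gives
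$$\int_{V_{s_0}\cap B(0,4R)}|\hat\mu_1|^2\le CR^{0.1}.\tag{7}$$

For $s\in\mathcal B\cap U$, choose a corresponding $\xi$ and put
$$p_s=\xi\big(v(s_0)+(s-s_0)v'(s_0)\big)\in V_{s_0}.$$
Then $|p_s-\xi v(s)|\le CR^{-0.2}$. The function $\hat\mu$ is $2\pi$-Lipschitz, and $|\hat\mu-\hat\mu_1|\le\delta^{\varepsilon/2}$. Hence $|\hat\mu_1|\ge R^{-\zeta}/4$ on the disc of radius $R^{-\zeta}/100$ about $p_s$. By (7), a $1$-separated set of points $p_s$ has at most $CR^{0.1+4\zeta}$ elements.

The number $s-s_0$ is the ratio of the coordinates of $p_s$ in the basis $(v(s_0),v'(s_0))$, and the first coordinate is at least $R$. So $|p_s-p_{s'}|\le1$ implies $|s-s'|\le C/R$. Thus $|\mathcal B\cap U|\le CR^{-0.9+4\zeta}$. Summing over the intervals,
$$|\mathcal B|\le C\delta^{\varepsilon/2}+CR^{-0.3+4\zeta}\le R^{-\zeta}.\qquad∎$$

The passage to a tangent plane is borrowed from the counting of rational points near manifolds, as in Beresnevich and Yang [BY].

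### 4.3 Proof of Theorem C

Put $D=200j_0$. For a large power of two $T$, define
$$\rho=T^{-1/(D-1)},\qquad L=\log(1/\rho),\qquad R=T/\rho=\rho^{-D},\qquad n=\lfloor12DL/\log L\rfloor.$$
Then $n\le13\log t/\log\log t$ for all $t\ge T$. Let $\mathcal E_T$ be the set of $\lambda\in\mathcal D$ for which some $t\in[T,2T]$ satisfies
$$\sum_{k=1}^n\langle t\lambda^k\rangle^2\le(\log2T)^{1/3}.\tag{8}$$
We show that $|\mathcal E_T|\le2R^{-\zeta}$. The theorem then follows from the Borel–Cantelli lemma.

Let $P(z)=\sum_{k=1}^np_kz^k$, where the $p_k$ are independent binomial variables with parameters $h=\lfloor\sqrt L\rfloor$ and $\frac13$. Their atoms have mass at most $Ch^{-1/2}\le L^{-1/5}$. Moreover
$$|\mathbb E\,\mathbf e(xp_k)|=\big(1-\tfrac89\sin^2\pi x\big)^{h/2}\ge\exp(-Ch\langle x\rangle^2).\tag{9}$$

Cover $\mathcal D$ by at most $2/\rho$ intervals $[\lambda_0,\lambda_0+\rho]$ with $\lambda_0\in\mathcal D$, and fix one of them. For a polynomial $Q$, put $\mathcal J(Q)=(\rho^iQ^{(i)}(\lambda_0))_{0\le i<D}$. If the coefficients of $Q$ have modulus at most $L$, then $|Q|\le CL$ on the disc $|z-\lambda_0|\le\tau/2$. Cauchy's estimates give $|\mathcal J(Q)|\le CL$ and, for complex $|s|\le1$,
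$$Q(\lambda_0+\rho s)=\mathcal J(Q)\cdot v(s)+O(L\rho^D).\tag{10}$$
Let $\nu$ be the law of $\rho\mathcal J(P)$. It is supported in $B(0,\frac12)$.

We check the hypothesis of Lemma 4.2. Fix an integer $j_0\le j\le D$ and a ball of radius $\rho^j$. Put $d=\lfloor12jL/\log L\rfloor\le n$ and condition on $(p_k)_{k>d}$. At most one value of $(p_1,\dots,p_d)$ puts $\rho\mathcal J(P)$ in the ball. Otherwise, by (10), the difference $Q$ of two such polynomials would satisfy
$$\max_{|z-\lambda_0|\le\rho}|Q(z)|\le C\rho^{j-1}+CL\rho^D<\rho^{j/2},$$
contradicting Lemma 4.1. So the ball has mass at most $L^{-d/5}\le\rho^{2j}$. It follows that
$$\nu(B(x,r))\le\rho^{-2j_0}r^2=R^{0.01}r^2\qquad\text{for all }r\ge1/R.$$

Now let $\lambda=\lambda_0+\rho s\in\mathcal E_T$, with $s\in[0,1]$ and $t$ as in (8). Put $\xi=t/\rho\in[R,2R]$. By (8), (9) and (10),
$$|\hat\nu(\xi v(s))|\ge|\mathbb E\,\mathbf e(tP(\lambda))|-CTL\rho^D\ge e^{-CL^{5/6}}-CLe^{-L}\ge R^{-\zeta}$$
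for large $T$. By Lemma 4.2, the set $\mathcal E_T$ occupies measure at most $\rho R^{-\zeta}$ in our interval. Summing over the intervals completes the proof. ∎

## 5. Observables of generalized bounded variation

*Proof of Theorem B.* Let $p<2$, and let $\varphi$ be bounded with $\operatorname{var}_p(\varphi)<\infty$. Let $J_k$ be the image of $I$ under the first $k$ random maps of the chain. It has length $r=\lambda^k|I|$ and contains both $X_k$ and $Y_k$. Write $O_k$ for the oscillation of $\varphi$ on $J_k$.

The interval $J_k$ lies in one of the intervals $[ir,(i+2)r]\cap I$, $i\in\mathbb Z$. Separating even and odd $i$, we see that $\varphi$ oscillates by more than $u$ on at most $2\operatorname{var}_p(\varphi)/\Phi_p(u)$ of them. Since $Y_k$ has law $\beta$, Lemma 1.1 gives
$$\mathbb P[O_k>u]\le C\lambda^{\kappa k}\exp(u^{-p}).$$
Taking $u^{-p}=\frac12\kappa k\log\theta$ shows that $\mathbb E\,O_k\le Ck^{-1/p}$.

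Since $\operatorname{osc}(\mathrm L_0^k\varphi)\le\mathbb E\,O_k$, we get $\mathcal R_1(\varphi)\le C\sum_i2^{i/2-i/p}<\infty$, and so $\mathcal N(\varphi)<\infty$. Therefore, for every $x$,
$$\mathbb E_x|S_n\varphi|\le\sqrt n\,\mathcal N(\varphi)+\sum_{k\le n}\mathbb E\,O_k\le C\sqrt n.$$
Lemma 1.2 shows that $\varphi$ concentrates.

Now let $p\ge2$. Let $\omega(r)=(\log\frac1r)^{-1/2}$ for $0<r\le e^{-2}$, and let $\omega$ be constant beyond that point. This is a modulus for which the integral in (C3) diverges. If every $\varphi\in C^\omega$ had $\mathbb E_\beta(S_n\varphi)^2=O(n)$, uniform boundedness would give (4), and Section 2.2 would force that integral to converge. So some $\varphi$ with $\|\varphi\|_\omega\le1$ has $\sup_nn^{-1}\mathbb E_\beta(S_n\varphi)^2=\infty$. By Lemma 1.2, it does not concentrate. Finally, $\Phi_p(\omega(r))\le\Phi_2(\omega(r))\le r$ for all $r$, so $\operatorname{var}_p(\varphi)\le|I|$. ∎

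For $p<2$, the last step could also be taken from [PUW]. The counterexample is what limits any extension of the bounded variation bound of [K2] on this scale, and it exists for every value of $\lambda$.

## References

[BY] V. Beresnevich and L. Yang, *Khintchine's theorem and Diophantine approximation on manifolds*, Acta Math. 231 (2023).

[CFMZ] G. Cheng, X. Fang, X. Ma and H. Zhang, *Absolute continuity and sharp $L^r$ thresholds for rational Bernoulli convolutions*, preprint, arXiv:2612.33422.

[DK] A. Dubickas and S. V. Konyagin, *On the number of polynomials of bounded measure*, Acta Arith. 86 (1998), 325–342.

[DMPU] J. Dedecker, F. Merlevède, M. Peligrad and S. Utev, *Moderate deviations for stationary sequences of bounded random variables*, Ann. Inst. H. Poincaré Probab. Statist. 45 (2009); arXiv:0711.3924.

[E1] P. Erdős, *On a family of symmetric Bernoulli convolutions*, Amer. J. Math. 61 (1939).

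[E2] P. Erdős, *On the smoothness properties of a family of Bernoulli convolutions*, Amer. J. Math. 62 (1940).

[GGW] S. Gan, S. Guo and H. Wang, *A restricted projection problem for fractal sets in $\mathbb R^n$*, Camb. J. Math. 12 (2024); arXiv:2211.09508.

[Ka] J.-P. Kahane, *Sur la distribution de certaines séries aléatoires*, Bull. Soc. Math. France, Mém. 25 (1971).

[Ke] R. Kershner, *On singular Fourier–Stieltjes transforms*, Amer. J. Math. 58 (1936).

[K1] B. R. Kloeckner, *Effective limit theorems for Markov chains with a spectral gap*, arXiv:1703.09623.

[K2] B. R. Kloeckner, *Toy examples for effective concentration bounds*, arXiv:2102.09215.

[Ma] K. Mahler, *An inequality for the discriminant of a polynomial*, Michigan Math. J. 11 (1964).

[MW] M. Maxwell and M. Woodroofe, *Central limit theorems for additive functionals of Markov chains*, Ann. Probab. 28 (2000).

[PS] Y. Peres and B. Solomyak, *Self-similar measures and intersections of Cantor sets*, Trans. Amer. Math. Soc. 350 (1998).

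[PUW] M. Peligrad, S. Utev and W. B. Wu, *A maximal $L_p$-inequality for stationary sequences and its applications*, Proc. Amer. Math. Soc. 135 (2007).

[Sh] P. Shmerkin, *On the exceptional set for absolute continuity of Bernoulli convolutions*, Geom. Funct. Anal. 24 (2014).
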